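# Projection and contraction methods in Banach spaces and a characterization of superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities in real Banach spaces. In a Hilbert space, a projection and contraction method never moves away from a solution. This property is lost both under anchoring, the usual way to obtain strong convergence, and under the generalized projections used in other spaces. We show that every superreflexive space admits a projection and contraction method whose iterates satisfy

$$\sum_k\|x_{n_{k+1}}-x_{n_k}\|^q\le K^q\operatorname{dist}(x_{n_0},\Omega)^q\qquad\text{for all } n_0<n_1<\cdots,$$

with $q$ and $K$ depending only on the space. The operator is assumed continuous, and its set $\Omega$ of Minty solutions nonempty. The iterates converge strongly to a solution and are Fejér monotone in norm with respect to $\Omega$, up to the factor $K+1$. Conversely, if a deterministic method based on operator evaluations has these properties for all solvable monotone Lipschitz problems, then the space is superreflexive. In $L^p[0,1]$, $1<p<\infty$, every $q>\max\{p,2\}$ is attainable and no $q<\max\{p,2\}$ is. These are existence results: the method uses many exact projections onto intersections of half-spaces, and $K$ is very large.

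**Keywords** Projection and contraction method · Variational inequality · Fejér monotonicity · Strong convergence · Superreflexive space

**Mathematics Subject Classification** 47J20 · 47J25 · 46B03 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$ and let $A:X\to X^*$. We consider the variational inequality (VI) of finding $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

Its solution set is written $VI(C,A)$.

When $X$ is a Hilbert space and $A$ is monotone, a basic tool for (1) is the *projection and contraction method* of He [10] and Sun [20], see also Solodov and Tseng [19]. One iteration reads

$$\begin{cases} y_n=P_C(x_n-\tau_nAx_n),\\ d_n=x_n-y_n-\tau_n(Ax_n-Ay_n),\\ x_{n+1}=x_n-\gamma\eta_nd_n,\end{cases} \tag{2}$$

with $\gamma\in(0,2)$ and suitable step sizes $\tau_n,\eta_n$. The first two lines produce a half-space that contains all solutions but not $x_n$. The third is a relaxed projection onto it. The method is named after the inequality

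$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\frac{2-\gamma}{\gamma}\|x_{n+1}-x_n\|^2\quad\forall p\in VI(C,A). \tag{3}$$

This inequality can be summed from *any* index, so the whole future of the iteration is controlled by the present distance to the solution set. This makes the method stable, and it gives linear convergence under an error bound whose constant need not be known, cf. [22].

In infinite dimensions, an inequality such as (3) does not force convergence in norm [3,11]. Gibali, Thong and Tuan [8] obtained strong convergence by calling the outcome of (2) $z_n$ and setting

$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nz_n\quad\text{or}\quad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n, \tag{4}$$

where $f$ is a contraction, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The price is the loss of (3), of stability and of linear convergence (Example 2 below).

Outside Hilbert spaces the contraction step itself is missing. Suppose that each half-space $H=\{g\ge1\}$, $g\in X^*\setminus\{0\}$, contains a point $x^+$ with $\|x^+-p\|\le\|p\|$ for all $p\in H$. Then $\|v\|\le\|v+x^+\|$ for $v\in\ker g$. By a theorem of James [14], $X$ is then a Hilbert space, provided $\dim X\ge3$. Methods in Banach spaces, for example [6,12,13], therefore use Bregman projections or Alber's *generalized projection* [1]

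$$\Pi_Hx=\operatorname*{argmin}_{y\in H}\big\{\|y\|^2-2\langle Jx,y\rangle\big\}, \tag{5}$$

where $J$ is the duality mapping. Such a step decreases a Bregman distance, but it can multiply the norm distance to a point of $H$ by an arbitrarily large factor (Example 3).

A third approach is the *shrinking projection method* [21], a relative of the hybrid method in [2]. It keeps all the half-spaces $H_n$ found so far and takes

$$S_{n+1}=S_n\cap H_n,\qquad x_{n+1}=P_{S_{n+1}}x_0. \tag{6}$$

In a uniformly convex space these points converge strongly if the sets have a common point. Their movement is controlled by the distance from $x_0$ to the solutions, however, and not by the distance from the current iterate.

We ask in which spaces one can have both strong convergence and control from every index. The two are combined in the inequality

$$\sum_k\|x_{n_{k+1}}-x_{n_k}\|^q\le K^q\operatorname{dist}(x_{n_0},\Omega)^q\qquad\text{for all }0\le n_0<n_1<\cdots, \tag{7}$$

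where $\Omega$ is the set of Minty solutions, which equals $VI(C,A)$ for continuous monotone $A$. Indeed, (7) makes $\{x_n\}$ a Cauchy sequence, and a single term of it gives

$$\|x_m-p\|\le(K+1)\|x_n-p\|\quad\forall m\ge n,\ \forall p\in\Omega. \tag{8}$$

The answer is that methods satisfying (7) exist exactly in the superreflexive spaces.

- If the modulus of convexity of $X$ has power type $q_0$, then for each $q>q_0$ we construct a method that satisfies (7) and converges to a solution whenever $A$ is continuous and $\Omega\ne\emptyset$. For Lipschitz $A$ it converges linearly under an error bound (Theorem 3.2). By renorming, this covers all superreflexive spaces.
- If a deterministic method based on evaluations of $A$ solves all solvable monotone Lipschitz problems and satisfies (7) with fixed $q$ and $K$, then $X$ is superreflexive (Theorem 3.3).

To our knowledge, even (8) with a problem-independent constant was not known for any convergent method for monotone VIs in a space that is not isomorphic to a Hilbert space.

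The new ingredient is a rule for choosing points near a decreasing sequence of convex sets (Theorem 3.1). Its closest relatives are (6) and nested convex body chasing [5], where $q=1$, the constants depend on the dimension, and movement is measured from the initial point. The half-spaces we use are those of (2). Accumulating half-spaces under the Minty condition appears in [23]. The converse combines James's characterization of superreflexivity [15] with a resisting oracle in the sense of [17] and mistake trees in the sense of [16].

Section 2 collects definitions and known facts. Section 3 contains the algorithms, their analysis and the converse. Section 4 gives three examples, and Sect. 5 lists what remains open.

## 2 Preliminaries

Let $X\ne\{0\}$ be a real Banach space. We write $B(c,R)$ for a closed ball and $B_X$ for the closed unit ball. The duality mapping is $J=\partial(\frac12\|\cdot\|^2)$, so $j\in Jv$ means $\langle j,v\rangle=\|v\|^2=\|j\|^2$. The modulus of convexity

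$$\delta(t)=\inf\Big\{1-\tfrac12\|a+a'\|: a,a'\in B_X,\ \|a-a'\|\ge t\Big\},\quad 0\le t\le2,$$

is nondecreasing and satisfies $\delta(t)\le t/2$. For $R>0$ and $a,a'\in B(c,R)$ we have

$$\Big\|\frac{a+a'}2-c\Big\|\le R\Big(1-\delta\Big(\frac{\|a-a'\|}R\Big)\Big). \tag{9}$$

The norm has *power type* $q_0\ge2$ if $\delta(t)\ge\kappa t^{q_0}$ for some $\kappa\in(0,1]$. In this case every nonempty closed convex set $S$ has a single-valued metric projection $P_S$.

**Definition 2.1** The set of *Minty solutions* of (1) is

$$\Omega=\{p\in C:\langle Ay,y-p\rangle\ge0\ \ \forall y\in C\}.$$

By Minty's lemma, $\Omega\subseteq VI(C,A)$ if $A$ is continuous, with equality if $A$ is also monotone.

**Definition 2.2** A *method* is a deterministic rule which is given $X$, $C$ and $x_0$, evaluates $A$ at adaptively chosen points, and produces $x_1,x_2,\dots$, each after finitely many evaluations. Let $1\le q<\infty$ and $K<\infty$. We call it a *$(q,K)$-contraction method* for a class of problems if, for every problem in the class and every $x_0$, the iterates satisfy (7) and their limit belongs to $VI(C,A)$.

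The space $X$ is *superreflexive* if every Banach space finitely representable in $X$ is reflexive.

**Lemma 2.1** [7,18] *Every superreflexive space has an equivalent norm of power type $q_0$ for some $q_0<\infty$.*

**Lemma 2.2** [15], see also [4] *If $X$ is not superreflexive, then for every $m$ there are $v_1,\dots,v_m\in B_X$ and $f_1,\dots,f_m\in B_{X^*}$ such that $f_i(v_j)=\frac12$ for $i\le j$ and $f_i(v_j)=0$ for $i>j$.*

The next lemma is the standard estimate behind (6).

**Lemma 2.3** *Let $\delta(t)\ge\kappa t^{q_0}$. Let $z_1,z_2,\ldots\in B(c,R)$ be the projections of $c$ onto a decreasing sequence of closed convex sets. Then $\sum_k\|z_{k+1}-z_k\|^{q_0}\le R^{q_0}/\kappa$.*

*Proof* Put $a_k=\|z_k-c\|$, so $a_k\le a_{k+1}\le R$. The midpoint of $z_k$ and $z_{k+1}$ lies in the $k$th set, so its distance from $c$ is at least $a_k$. By (9) with radius $a_{k+1}$,

$$a_{k+1}-a_k\ge\kappa\|z_{k+1}-z_k\|^{q_0}R^{1-q_0},$$

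and this is trivial if $a_{k+1}=0$. Now sum over $k$. □

In a uniformly convex space we replace $P_C(x-\tau Ax)$ by

$$y_\tau(x)=\operatorname*{argmin}_{y\in C}\Big\{\tau\langle Ax,y\rangle+\tfrac12\|y-x\|^2\Big\}. \tag{10}$$

The two agree in a Hilbert space. By the optimality condition, there is $j_\tau\in J(x-y_\tau(x))$ such that

$$\langle j_\tau-\tau Ax,\,y_\tau(x)-v\rangle\ge0\quad\forall v\in C. \tag{11}$$

In particular, $y_\tau(x)=x$ implies $x\in VI(C,A)$.

**Lemma 2.4** *Let $X$ be uniformly convex. For $0<\tau<\tau'$,*

$$\|x-y_\tau(x)\|\le\|x-y_{\tau'}(x)\|\le\frac{\tau'}{\tau}\|x-y_\tau(x)\|. \tag{12}$$

*Moreover, $y_\tau(x)\to P_Cx$ as $\tau\to0$.*

*Proof* Put $a=\|x-y_\tau(x)\|$ and $a'=\|x-y_{\tau'}(x)\|$. Using (11) for both parameters,

$$0\le\Big\langle\frac{j_\tau}\tau-\frac{j_{\tau'}}{\tau'},\,y_\tau(x)-y_{\tau'}(x)\Big\rangle\le(a'-a)\Big(\frac a\tau-\frac{a'}{\tau'}\Big).$$

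The product would be negative if $a'<a$, and (12) follows. Thus $y_\tau(x)$ stays bounded as $\tau\to0$. Comparing with $P_Cx$ in (10) gives $\|x-y_\tau(x)\|\to\operatorname{dist}(x,C)$, and uniform convexity gives $y_\tau(x)\to P_Cx$. □

## 3 Main results

The positive results use the following conditions.

**Condition 3.1** The norm of $X$ satisfies $\delta(t)\ge\kappa t^{q_0}$, and an exponent $q>q_0$ is fixed.

**Condition 3.2** The operator $A:X\to X^*$ is norm-to-norm continuous.

**Condition 3.3** The set $\Omega$ of Minty solutions is nonempty.

### 3.1 A contraction rule for nested convex sets

Throughout this subsection we assume Condition 3.1 only. We are given $x_0$ and then, one at a time, closed convex sets $X=S_0\supseteq S_1\supseteq\cdots$ whose intersection $S_\infty$ is nonempty. The sequence may be finite or infinite. After receiving $S_n$ we must output a point $x_n$. We assume that $x_n\notin S_{n+1}$.

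Put $\delta_0=\delta(1/32)\le1/64$ and

$$\varepsilon=\frac{\delta_0}{64},\qquad \nu=\frac2\varepsilon,\qquad N=1+\frac1\kappa\Big(\frac{16}{\varepsilon^3}\Big)^{q_0}. \tag{13}$$

Let $b\ge16\nu/\varepsilon$ be a power of $2$. Since $q>q_0$, we can choose an integer $\Lambda$ such that

$$\Lambda\ge\frac{12Nb}\varepsilon\quad\text{and}\quad M:=\frac{6b(b\Lambda)^{q_0}}\kappa\le\frac{\Lambda^q}2. \tag{14}$$

The numbers $\Lambda^k$, $k\in\mathbb Z$, are called *levels*.

The algorithm maintains a *position* $x$, the current set $S$, and a level $h$ called the *resolution*. We write $D=\operatorname{dist}(\cdot,S)$ and $D_\infty=\operatorname{dist}(\cdot,S_\infty)$. The function $D$ is convex and $1$-Lipschitz. It can only increase with time, and $D\le D_\infty$.

The idea is as follows. The procedure Hold confines $x$ to a ball until $S$ meets that ball in at most a thin cap. It does so by steering $x$ toward the point of $S$ nearest to the center. The steering must not carry $x$ away from nearby points of $S$, so it is interrupted by Holds at smaller levels. Each Hold may overshoot its radius by a factor $1+\varepsilon$, and these factors must not accumulate over the levels. We therefore omit a Hold when there is no room for its overshoot. Uniform convexity will show that it is then not needed.

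---

**Algorithm 3.1**

**Procedure** $\mathrm{Hold}(c,R,r)$, called with $\|x-c\|\le R$ and $r/2\le R\le br$. Put $\rho=r/\Lambda$.

**Step H1.** While $D(c)<(1-\varepsilon)R$, do the following. If $r=h$, *pause*. Otherwise perform one *leg*:

- (a) Set the target $z:=P_Sc$.
- (b) While $\|z-x\|\ge b\rho/4$, set $\Delta:=\|z-x\|$ and $u:=\nu(z-x)/\Delta$, and call $\mathrm{Run}(\rho)$ with the data $(z,\Delta,u)$. Leave this loop if that call is aborted.
- (c) Call $\mathrm{Settle}(\rho)$.

**Step H2.** If $D(x)>\varepsilon R$, set $x:=c+\min\{1,R/D(c)\}(P_Sc-c)$.

**Procedure** $\mathrm{Settle}(\rho)$. For $R=b\rho,b\rho/2,\dots,\rho$ in turn, call $\mathrm{Hold}(x,R,\rho)$, centered at the position at the time of the call.

**Procedure** $\mathrm{Run}(t)$, with data $(z,\Delta,u)$.

**Step R1.** Set $c:=x+tu$.

**Step R2.** If $t=h$, set $x:=c$. Otherwise make $\Lambda$ successive calls of $\mathrm{Run}(t/\Lambda)$, which inherit the data.

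**Step R3.** If $\|x-c\|\le t/(1+\varepsilon)$, call $\mathrm{Hold}(c,t/(1+\varepsilon),t)$ and afterwards test whether $D(z)>\varepsilon\Delta/(4\nu)$. If so, *abort*: this Run and the Runs from which it inherited its data end at once, and control returns to the loop (b) that created the data.

**Pause.** Output $x_n:=x$, receive $S_{n+1}$ and set $S:=S_{n+1}$. Replace $h$ by the largest level not exceeding $\min\{h/\Lambda,\,D(x_n)/(4b)\}$, and resume.

**Initialization.** Set $x=x_0$, $S=X$ and $h=1$. For every level $r\ge1$, regard $\mathrm{Hold}(x_0,br,r)$ as in progress. For $r>1$ it is in part (c) of its first leg, with target $x_0$, and is executing $\mathrm{Hold}(x_0,br/\Lambda,r/\Lambda)$. For $r=1$ it is at its pause, with output $x_0$.

---

The initial state is the one that any call $\mathrm{Hold}(x_0,br,r)$ reaches when $S=X$. These calls need to be stored only once control returns to them.

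An execution of Hold or Run is a *block*, and its last argument is its level. The *positions* of a block are all values of $x$ from its start to its end, including those in nested blocks. A Run that ends without being aborted is *completed*.

A *main block* is a Run, or a Hold called by Settle. The other blocks are the Holds of Step R3, each of which lies in a Run of the same level. A main block of level $r$ lies in exactly one main block of each higher level. Blocks start only at levels $r\ge h$, and $h$ decreases at each pause. Hence a Hold itself pauses at most once, and only at its start.

We begin by locating the positions of a block.

**Lemma 3.1**

*(i) All positions of $\mathrm{Hold}(c,R,r)$ lie in $B(c,(1+\varepsilon)R)$.*

*(ii) Every position of a $\mathrm{Run}(t)$ started at $y$ has the form $y+\sigma u+\xi$ with $\|\xi\|\le\sigma\le t$. If the Run is completed, its last position has this form with $\sigma=t$.*

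*In particular, the positions of a block of level $r$ have diameter at most $3br$.*

*Proof* Up to any given moment, all blocks have level at least the current $h$. We can therefore use induction on the level. Assertion (ii) at level $t$ follows from (ii) at level $t/\Lambda$ and (i) at level $t$, because the Hold of Step R3 stays in $B(y+tu,t)$.

It remains to prove (i) at level $r$, given both assertions at level $\rho=r/\Lambda$. The successive targets $z_k$ lie in $B(c,(1-\varepsilon)R)$, and Lemma 2.3 gives

$$\sum_k\|z_{k+1}-z_k\|^{q_0}\le R^{q_0}/\kappa. \tag{15}$$

Consider a Run called in (b) at a point $y\in B(c,(1+\varepsilon)R)$. Then $\Delta\le2R$. A position $x=y+\sigma u+\xi$ with $\sigma>0$ can be written as

$$x=(1-s)y+s(z+\xi/s),\qquad s=\nu\sigma/\Delta\le1,\qquad\|\xi/s\|\le\Delta/\nu\le\varepsilon R.$$

Consequently

$$\|x-c\|\le\max\{\|y-c\|,R\},\qquad \|x-z\|\le\Delta-(\nu-1)\sigma. \tag{16}$$

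A call of $\mathrm{Settle}(\rho)$ stays within $2(1+\varepsilon)b\rho\le3b\rho$ of its starting point. Also $3Nb\rho\le\varepsilon R/2$ by (14).

Call a leg *long* if $\|x-z\|>\varepsilon R/2$ at the end of its part (b). If a leg is not long, its part (c) stays in $B(c,R)$. In a long leg, part (b) ends by an abort, since $\varepsilon R/2>b\rho/4$. By (16), the aborted Run has $\Delta>\varepsilon R/2$, so

$$D(z)>\frac{\varepsilon\Delta}{4\nu}>\frac{\varepsilon^3R}{16}.$$

The next target, if there is one, is at least this far from $z$. By (15) there are at most $N$ long legs.

Induction along the legs now shows that $\|x-c\|$ never exceeds $R+3Nb\rho\le(1+\varepsilon)R$. Finally, Step H2 can only move $x$ into $B(c,R)$. □

**Lemma 3.2** *A main block of level $r$ contains at most $M$ main blocks of level $r/\Lambda$. After receiving $S_{n+1}$, Algorithm 3.1 reaches its next pause in finitely many steps, and*

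$$\operatorname{dist}(x_{n+1},S_{n+1})\le\tfrac12\operatorname{dist}(x_n,S_{n+1}). \tag{17}$$

*Proof* Consider $\mathrm{Hold}(c,R,r)$. We first show that $D(z)\ge\rho$ at the end of each leg. After an abort,

$$D(z)>\frac{\varepsilon\Delta}{4\nu}\ge\frac{\varepsilon b\rho}{16\nu}\ge\rho.$$

Otherwise Settle starts at a point $a$ with $\|a-z\|<b\rho/4$. Its first Hold ends only when $D(a)\ge(1-\varepsilon)b\rho$, and again $D(z)\ge\rho$.

Thus $\|z_{k+1}-z_k\|\ge\rho$. With $Q=(b\Lambda)^{q_0}/\kappa$, (15) yields $\sum_k\|z_{k+1}-z_k\|\le Q\rho$, and there are at most $Q+1$ legs.

The distance from $x$ to the target starts at no more than $2b\Lambda\rho$. By (16), a completed Run called in (b) lowers it by at least $\rho$, and an aborted one does not raise it. Settle raises it by at most $3b\rho$, and a change of target by at most $\|z_{k+1}-z_k\|$. So at most $2b\Lambda+3bQ+Q\le4bQ$ of these Runs are completed. Each leg has at most one other Run of level $\rho$, and $1+\log_2b$ Holds called by Settle. If our Hold belongs to a Run of level $r$, we add the $\Lambda$ calls of Step R2. The total is at most $6bQ=M$.

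Suppose that no further pause occurs. Then $h$ is constant, and by induction on the level every block ends after finitely many steps. But an initial call $\mathrm{Hold}(x_0,br,r)$ with $(1-\varepsilon)br>D_\infty(x_0)$ cannot end. So a pause occurs. It occurs at the start of a Hold of level $h$ with $D(c)<R\le bh$, whence $D(x)\le2bh$. The choice of $h$ gives (17). □

The next two lemmas describe the state at the end of a block.

**Lemma 3.3** *At the end of $\mathrm{Hold}(c,R,r)$ the following hold.*

*(i) There is $f\in X^*$ with $\|f\|=1$, $f(x-c)\ge(1-2\varepsilon)R$ and $f(v-c)\ge0$ for all $v\in S$.*

*(ii) If $a\in B(c,(1+\varepsilon)R)$ and $D(a)\le3\varepsilon R$, then $\|x-a\|\le R/16$.*

*Proof* We have $D(c)\ge(1-\varepsilon)R$. By separation there is a norm-one $f$ with $f(v-c)\ge D(c)$ for all $v\in S$. If the test in Step H2 fails, then $D(x)\le\varepsilon R$ and $f(x-c)\ge D(c)-\varepsilon R$. Otherwise, after that step,

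$$f(x-c)=\min\{R,D(c)\},\qquad D(x)=\max\{D(c)-R,0\}.$$

This proves (i).

In (ii) we have $D(c)\le(1+4\varepsilon)R$, so $D(x)\le4\varepsilon R$ in both cases. By convexity, $D((x+a)/2)\le4\varepsilon R$. Hence this midpoint is at distance at least $(1-5\varepsilon)R$ from $c$. By (9),

$$\delta\Big(\frac{\|x-a\|}{(1+\varepsilon)R}\Big)\le6\varepsilon<\delta(1/32),$$

and so $\|x-a\|\le(1+\varepsilon)R/32\le R/16$. □

**Lemma 3.4** *Consider a completed $\mathrm{Run}(t)$ with data $(z,\Delta,u)$, first position $y$ and last position $y^+$. Let $S'$ be the current set at its end or at a later time. Put $D'=\operatorname{dist}(\cdot,S')$, and assume*

$$D'(z)\le\frac{\varepsilon\Delta}{4\nu}. \tag{18}$$

*Then:*

*(i) $D'(y)>t/8$;*

*(ii) if $D'(x')\le\varepsilon t$ for some position $x'$ of the Run, then $D'(y^+)\le t/8$.*

*Assumption (18) always holds for the set that is current at the end of the Run.*

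*Proof* The Run, together with the Runs that inherit its data, performs the abort test at least once. The last such test was negative, and $S$ did not change between that test and the end of the Run. This gives the final assertion.

We next show that, for every position $x'$ of the Run,

$$D'(x'+\sigma u)\le D'(x')+\varepsilon\sigma\qquad(0\le\sigma\le t). \tag{19}$$

Let $\mathrm{Run}(\rho)$, $\rho\ge t$, be the call in (b) for which the data were created. Applying Lemma 3.1 to it gives $z-x'=(\Delta/\nu-\sigma_0)u-\xi_0$ with $\|\xi_0\|\le\sigma_0\le\rho$. Recall that $\rho\le\varepsilon\Delta/(4\nu)$. Thus

$$x'+\sigma u=(1-s)x'+sz+s\xi_0,\qquad s=\frac{\sigma}{\Delta/\nu-\sigma_0}\le\frac{2\nu\sigma}\Delta\le1.$$

By convexity and (18), $D'(x'+\sigma u)\le D'(x')+s(D'(z)+\rho)\le D'(x')+\varepsilon\sigma$.

Put $c=y+tu$. Call a completed Run *closed* if it calls the Hold of its own Step R3.

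**Case 1:** The Run is closed. Put $R=t/(1+\varepsilon)$. Then $D'(c)\ge(1-\varepsilon)R$, and (19) gives (i).

For (ii), write $x'=y+\sigma u+\xi$ as in Lemma 3.1 and put $a=x'+(t-\sigma)u=c+\xi$. Then $a\in B(c,(1+\varepsilon)R)$, and $D'(a)\le2\varepsilon t\le3\varepsilon R$ by (19). Lemma 3.3(ii) gives $\|y^+-a\|\le t/16$. Hence $D'(y^+)\le t/8$.

**Case 2:** The Run is not closed. A Run that sets $x:=c$ in Step R2 always calls its Hold. By repeatedly splitting Runs that are not closed, we therefore divide our Run into consecutive closed Runs. Let their levels be $t_1,\dots,t_m\le t/\Lambda$, with sum $t$. Let their first positions be $y_1,\dots,y_m$, and put $y_{m+1}=y^+$.

Write $c_j=y_j+t_ju$ and $e_j=y_{j+1}-c_j$. By Lemmas 3.1 and 3.3(i), there are norm-one functionals $f_j$ with

$$\|e_j\|\le t_j,\qquad f_j(e_j)\ge\tfrac34t_j,\qquad f_j(v-c_j)\ge0\quad\forall v\in S'. \tag{20}$$

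Since the Run is not closed, $\|e_1+\dots+e_m\|=\|y^+-c\|>(1-\varepsilon)t$.

Fix $i$ and put $T=t_i+\dots+t_m$. We claim that

$$T\ge t/32\quad\Longrightarrow\quad D'(y_i)>T/8. \tag{21}$$

Suppose instead that $T\ge t/32$ and $D'(y_i)\le T/8$. For $i\le j\le m+1$ put $\sigma_j=t_i+\dots+t_{j-1}$ and $w_j=e_i+\dots+e_{j-1}$. Then

$$\|w_{m+1}\|>T-\varepsilon t\ge(1-\delta_0/2)T\ge7T/8. \tag{22}$$

For $j\le m$, the point $c_j-w_j=y_i+\sigma_{j+1}u$ is within $T/4$ of $S'$, by (19). So (20) gives $f_j(w_j)\le T/4$.

Consider the indices $j\le m$ with $\sigma_j\ge5T/8$. Every $t_j$ is at most $t/\Lambda\le T/8$, so the $t_j$ with these indices have sum at least $T/4$. For such $j$, (22) gives $\|w_j\|\ge T/2$. Hence $\hat w_j=w_j/\|w_j\|$ satisfies $f_j(\hat w_j)\le\frac12$, and $\|e_j/t_j-\hat w_j\|\ge\frac14$ by (20). Uniform convexity now yields

$$\|w_{j+1}\|\le(\|w_j\|-t_j)+t_j\|\hat w_j+e_j/t_j\|\le\|w_j\|+(1-2\delta_0)t_j.$$

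For the other indices, $\|w_{j+1}\|\le\|w_j\|+t_j$. Summing gives $\|w_{m+1}\|\le(1-\delta_0/2)T$, which contradicts (22). This proves (21).

Taking $i=1$ gives (i). For (ii), let $x'$ be a position of the $i$th closed Run. Then $\|x'-y_i\|\le(\nu+1)t/\Lambda\le\varepsilon t$, so $D'(y_i)\le2\varepsilon t\le t/256$. By (21), $T<t/32$. Using (19) once more,

$$D'(y^+)\le D'(y_i+Tu)+T\le2\varepsilon t+(1+\varepsilon)T\le t/8.\qquad\square$$

Call a moment *$t$-free* if no block of level at most $t$ is in progress.

**Lemma 3.5** *Let $t\ge h$ be a level.*

*(i) Suppose that $\mathrm{Settle}(t')$ with $t'\ge t$ starts at a position $x$ with $D_\infty(x)<bt/4$. Then $\mathrm{Hold}(x,bt,t)$ starts before any move or pause, and it never ends.*

*(ii) Suppose that $D_\infty(x)\le t/8$ at a $t$-free moment. Then all later moves and pauses occur within at most two main blocks of level $t$.*

*Proof* (i) The first call is $\mathrm{Hold}(x,bt',t')$, and its loop condition holds forever. If $t'>t$, it does not pause, and its target satisfies $\|z-x\|<bt/4\le bt'/(4\Lambda)$. So part (b) is empty and $\mathrm{Settle}(t'/\Lambda)$ starts at $x$. Repeat until level $t$ is reached.

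(ii) Until a block of level $t$ starts, only instructions of levels at least $\Lambda t>h$ are executed. These cause no pause and no move in Step R2. They cause no move in Step H2 either, since $D(x)\le t/8\le\varepsilon\Lambda t/2$. So the next block of level $t$ is a main block starting at $x$.

If it is a Hold, it has center $x$ and radius at least $t$, and it never ends. If it is a Run, Lemma 3.4(i) shows that it cannot be completed. Should it be aborted, then $D_\infty\le(\nu+2)t<bt/4$ at its last position. An abort is followed at once by a Settle of level at least $t$, so (i) applies. □

**Theorem 3.1** *Assume Condition 3.1. Let $X=S_0\supseteq S_1\supseteq\cdots$ be closed convex sets with $S_\infty\neq\emptyset$ and $x_n\notin S_{n+1}$. Then the outputs of Algorithm 3.1 satisfy (17) and*

$$\sum_k\|x_{n_{k+1}}-x_{n_k}\|^q\le K^q\operatorname{dist}(x_{n_0},S_\infty)^q\qquad\text{for all }n_0<n_1<\cdots,$$

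*where $K=9b\Lambda^2(12M)^{1/q}/\varepsilon$ depends only on $X$ and $q$.*

*Proof* Inequality (17) is part of Lemma 3.2. Put $n=n_0$; we may assume that $x_n$ is not the last output. Consider the moment at which the algorithm resumes after receiving $S_{n+1}$. Let $t$ be the least level with $D_\infty(x_n)\le\varepsilon t$. From this moment on,

$$h\le t<\Lambda D_\infty(x_n)/\varepsilon. \tag{23}$$

**Claim 1.** All later moves and pauses occur within at most three main blocks, each of level $t$ or $\Lambda t$.

If the moment is $t$-free, this is Lemma 3.5(ii). Otherwise a main block of level $t$ is in progress. Whenever a block considered below never ends, we are done, so we suppose that it ends.

**Case 1:** The main block is a Hold, of radius $R\ge t$. Lemma 3.3(ii) with $a=x_n$ shows that at its end

$$D_\infty(x)\le R/16+\varepsilon t\le R/8.$$

If $R>t$, the next call is $\mathrm{Hold}(x,R/2,t)$, which never ends. If $R=t$, we apply Lemma 3.5(ii).

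**Case 2:** The main block is a Run. By Lemma 3.1, $D_\infty(x)\le(\nu+3)t$ at its end. If it is aborted, Lemma 3.5(i) applies. Suppose it is completed. Then one of three things happens before any move or pause.

*(α) The loop (b) ends.* Then a Settle of level at least $t$ starts, and Lemma 3.5(i) applies.

*(β) Another $\mathrm{Run}(t)$ of the same leg starts at $x$.* It has the same target, and by (16) its value of $\Delta$ is no larger. Suppose that it is completed, and let $S'$ be the current set at its end. Then (18) holds for both Runs. Since $D'(x_n)\le\varepsilon t$, Lemma 3.4(ii) for the first Run contradicts Lemma 3.4(i) for the second. So the second Run can end only by an abort. At that time $D_\infty(x)\le(2\nu+4)t<bt/4$, and Lemma 3.5(i) applies.

*(γ) An enclosing Run of level $t'\ge\Lambda t$ calls the Hold of its Step R3.* Let $a$ be the position at this moment. Then $D_\infty(a)\le(\nu+3)t\le\varepsilon\Lambda t$. If $t'>\Lambda t$, the moment is $\Lambda t$-free, and we use Lemma 3.5(ii) at level $\Lambda t$. If $t'=\Lambda t$, Lemma 3.3(ii) gives $D_\infty(x)\le\Lambda t/8$ at the end of this Hold. The enclosing Run, which we count as the first block, ends there too. We again use Lemma 3.5(ii) at level $\Lambda t$.

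This proves Claim 1. Together with Lemma 3.1, it shows that the points $x_m$, $m\ge n$, have diameter at most $9b\Lambda t$.

**Claim 2.** For each $j\ge0$, at most $6M^{j+1}$ indices $k$ satisfy $\|x_{n_{k+1}}-x_{n_k}\|>3bt\Lambda^{-j}$.

Divide the indices $m>n$ into intervals as follows. The outputs made within one main block of level $t\Lambda^{-j}$ form an interval. An output made at the pause of a Hold of higher level forms an interval by itself. Each main block has at most one pause at its own level. By Claim 1 and Lemma 3.2, the number of intervals is at most

$$3(1+M+\dots+M^{j+1})\le6M^{j+1}.$$

Outputs in the same interval are within $3bt\Lambda^{-j}$ of each other. So for each $k$ being counted, $n_{k+1}$ is the first selected index in its interval. Claim 2 follows.

**Claim 3.** The asserted inequality holds.

Every nonzero increment has its norm in $(3bt\Lambda^{-j},\,9bt\Lambda^{1-j}]$ for some $j\ge0$. By Claim 2 and (14),

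$$\sum_k\|x_{n_{k+1}}-x_{n_k}\|^q\le\sum_{j\ge0}6M^{j+1}(9b\Lambda t)^q\Lambda^{-jq}\le12M(9b\Lambda t)^q.$$

It remains to insert (23). □

### 3.2 Projection and contraction algorithm

We now use Algorithm 3.1 in place of the third line of (2). The line search is the one used in [8].

---

**Algorithm 3.2**

**Initialization:** Choose $\lambda>0$, $l,\mu\in(0,1)$ and $x_0\in X$. Put $S_0=X$ and start Algorithm 3.1 at $x_0$.

**Iterative Steps:** For $n=0,1,\dots$ do the following.

**Step 1.** Let $\tau_n$ be the largest $\tau\in\{\lambda,\lambda l,\lambda l^2,\dots\}$ with

$$\tau\|Ax_n-Ay_\tau(x_n)\|\le\mu\|x_n-y_\tau(x_n)\|, \tag{24}$$

and put $y_n=y_{\tau_n}(x_n)$. If $y_n=x_n$, then $x_n$ solves (1); stop and put $x_m=x_n$ for all $m>n$.

**Step 2.** With $j_n\in J(x_n-y_n)$ as in (11), put

$$d_n=j_n-\tau_n(Ax_n-Ay_n),\qquad S_{n+1}=\{v\in S_n:\langle d_n,v-y_n\rangle\le0\}.$$

**Step 3.** Give $S_{n+1}$ to Algorithm 3.1 and let $x_{n+1}$ be its next output.

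---

Step 3 involves neither $A$ nor $C$. We measure the residual of (1) by $\operatorname{res}(x)=\|x-y_\lambda(x)\|$.

**Lemma 3.6** *Assume Conditions 3.1–3.3. The search (24) terminates. If the algorithm does not stop at $x_n$, then $\Omega\subseteq S_{n+1}$ and*

$$\operatorname{dist}(x_n,S_{n+1})\ge\frac{1-\mu}{1+\mu}\|x_n-y_n\|>0. \tag{25}$$

*Proof* Suppose that every trial value fails at $x=x_n$. By Lemma 2.4 and continuity, $\tau\|Ax-Ay_\tau(x)\|\to0$ as $\tau\to0$. The failure of (24) then gives $y_\tau(x)\to x$. By (12),

$$\frac{\mu\operatorname{res}(x)}\lambda\le\frac{\mu\|x-y_\tau(x)\|}\tau<\|Ax-Ay_\tau(x)\|\to0.$$

So $\operatorname{res}(x)=0$. But then $\tau=\lambda$ satisfies (24), a contradiction.

For $p\in\Omega$, adding $\tau_n\langle Ay_n,y_n-p\rangle\ge0$ to (11) with $v=p$ gives $\langle d_n,y_n-p\rangle\ge0$. Hence $\Omega\subseteq S_{n+1}$ by induction. By (24),

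$$\langle d_n,x_n-y_n\rangle\ge(1-\mu)\|x_n-y_n\|^2,\qquad\|d_n\|\le(1+\mu)\|x_n-y_n\|,$$

and (25) follows. □

**Theorem 3.2** *Assume Conditions 3.1–3.3, and let $\{x_n\}$ be generated by Algorithm 3.2.*

*(i) Inequalities (7) and (8) hold with the constant $K$ of Theorem 3.1, and $x_n$ converges strongly to a point $x^*\in VI(C,A)$.*

*(ii) If $A$ is $L$-Lipschitz, then for every $n$*

$$\sum_{k\ge n}\operatorname{res}(x_k)^q\le K_1^q\operatorname{dist}(x_n,\Omega)^q,\qquad K_1=2K\,\frac{1+\mu}{1-\mu}\max\Big\{1,\frac{\lambda L}{\mu l}\Big\}.$$

*(iii) If $A$ is Lipschitz and there is $\beta>0$ such that $\operatorname{dist}(x,\Omega)\le\beta\operatorname{res}(x)$ whenever $\operatorname{res}(x)$ is small enough, then $x_n\to x^*$ R-linearly.*

*Proof* **Claim 1.** The sequence satisfies (7) and (8) and converges strongly.

By Lemma 3.6, Theorem 3.1 applies and $\Omega\subseteq S_\infty$. This gives (7), and hence (8). If $\{x_n\}$ were not Cauchy, some subsequence would have infinitely many increments bounded away from zero, contrary to (7). Let $x^*$ be the limit. From (17) and (25) we also get

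$$\|x_n-y_n\|\le2\,\frac{1+\mu}{1-\mu}\|x_{n+1}-x_n\|. \tag{26}$$

**Claim 2.** The limit $x^*$ solves (1).

We may assume that the algorithm does not stop. By (26), $\|x_n-y_n\|\to0$. If $\tau_n=\lambda$, then $\operatorname{res}(x_n)=\|x_n-y_n\|$. For the other indices, the point $y_n'=y_{\tau_n/l}(x_n)$ was rejected in (24), and (12) gives

$$\|x_n-y_n'\|\le\frac{\|x_n-y_n\|}l,\qquad \operatorname{res}(x_n)\le\frac{\lambda l}{\tau_n}\|x_n-y_n'\|<\frac\lambda\mu\|Ax_n-Ay_n'\|.$$

Since $A$ is continuous at $x^*$, it follows that $\operatorname{res}(x_n)\to0$. Thus $y_\lambda(x_n)\to x^*$ and $x^*\in C$. In (11) with $x=x_n$ and $\tau=\lambda$, the functional $j_\lambda$ has norm $\operatorname{res}(x_n)$. Passing to the limit gives (1).

**Claim 3.** Assertions (ii) and (iii) hold.

If $A$ is $L$-Lipschitz, then $\tau_n\ge\min\{\lambda,\mu l/L\}$. By (12), $\operatorname{res}(x_n)\le(\lambda/\tau_n)\|x_n-y_n\|$. Now (ii) follows from (26) and (7).

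For (iii), put $E_n=\sum_{k\ge n}\operatorname{res}(x_k)^q$ and enlarge $\beta$ so that $K_1\beta>1$. For large $n$,

$$E_n\le(K_1\beta)^q\operatorname{res}(x_n)^q=(K_1\beta)^q(E_n-E_{n+1}).$$

Hence $E_{n+1}\le(1-(K_1\beta)^{-q})E_n$. Finally, (7) gives $\|x_n-x^*\|\le K\operatorname{dist}(x_n,\Omega)\le K\beta E_n^{1/q}$. □

### 3.3 Necessity of superreflexivity

Let $\theta>0$. A *$\theta$-tree of depth $k$* assigns to each string of fewer than $k$ signs a pair $(f,\beta)\in B_{X^*}\times\mathbb R$, and to each string $(\omega_1,\dots,\omega_k)\in\{-1,1\}^k$ a vector $v\in B_X$. We require that, for each $i\le k$,

$$\omega_i(f(v)-\beta)\ge\theta,$$

where $(f,\beta)$ is the pair assigned to $(\omega_1,\dots,\omega_{i-1})$.

Let $\mathcal G$ be the class of solvable problems (1) in which $C=X$ and $A$ is the $1$-Lipschitz gradient of a convex function.

**Lemma 3.7** *Suppose that $X$ is infinite-dimensional, has a $\theta$-tree of depth $k$, and admits a $(q,K)$-contraction method for $\mathcal G$. Then $k(\theta/2)^q\le(2K)^q$.*

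*Proof* Start the method at $x_0=0$. While it runs, we build a list of continuous affine functions $\varphi_1,\varphi_2,\dots$ with linear parts $\varphi_j'$, and put

$$Ax=\sum_jc_j\max\{\varphi_j(x),0\}\,\varphi_j',\qquad c_j=\frac{2^{-j}}{(1+\|\varphi_j'\|+|\varphi_j(0)|)^2}.$$

This is the $1$-Lipschitz gradient of the convex function $\frac12\sum_jc_j\max\{\varphi_j,0\}^2$. If the inequalities $\varphi_j\le0$ have a common solution, then their common solutions are exactly the zeros of $A$.

Each query is answered using the list built so far. Each new function will be nonpositive at all points already answered, so all answers agree with the final operator.

*Answering a query.* Let $a_1,a_2,\dots$ be the query points, where we insert an initial query $a_1=0$. When $a_m$ is asked, let $Y_m$ be the span of the tree vectors, of $a_1,\dots,a_m$, and of the previously chosen vectors $w_1,\dots,w_{m-1}$.

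Choose $w_m\notin Y_m$ with $\|w_m\|\le2^{-m}$ that is annihilated by the tree functionals and by the previously chosen functionals $g_1,\dots,g_{m-1}$. This is possible because $X$ is infinite-dimensional. Choose $g_m\in X^*$ with $g_m=0$ on $Y_m$ and $g_m(w_m)=1$. Append $g_{m-1}-g_m$ to the list, where $g_0$ is the constant $1$, and answer the query. The new function vanishes at $a_1,\dots,a_{m-1}$.

*Forcing a move.* Put $n_0=0$. Suppose that $n_{i-1}$ and $\omega_1,\dots,\omega_{i-1}$ have been chosen, with $i\le k$, and that $m$ queries have been answered. Let $(f,\beta)$ be the pair assigned to these signs. Choose $\omega_i$ with $\omega_i(f(x_{n_{i-1}})-\beta)\le0$, and append

$$\theta-\omega_i(f-\beta)+\Theta\,(g_m-1).$$

Since $g_m$ vanishes at $a_1,\dots,a_m$, we can take $\Theta>0$ so large that this function is nonpositive there. Continue answering queries until the method produces an iterate $x_{n_i}$ with

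$$\omega_i(f(x_{n_i})-\beta)\ge\theta/2. \tag{27}$$

After $n_k$ has been chosen, we only answer queries.

Consider the final list, whether or not all $k$ stages are finished. Let $v$ be a tree vector whose string extends the chosen signs, and put $p=v+\sum_mw_m$. Then $g_m(p)=1$ for all $m$, and $f(p)=f(v)$ for every tree functional. So $p$ satisfies all the inequalities. The problem therefore belongs to $\mathcal G$, and $\operatorname{dist}(0,\Omega)\le2$.

Every solution satisfies $g_m\ge1$ for all $m$, and hence $\omega_i(f-\beta)\ge\theta$ for each stage that was begun. The iterates converge to a solution, so (27) is eventually met at every stage. Thus $\|x_{n_i}-x_{n_{i-1}}\|\ge\theta/2$ for $i=1,\dots,k$, and (7) gives the result. □

**Theorem 3.3** *For a real Banach space $X$ the following are equivalent.*

*(i) $X$ is superreflexive.*

*(ii) For some $q$ and $K$, there is a $(q,K)$-contraction method for all problems (1) with $A$ continuous and $\Omega\ne\emptyset$.*

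*(iii) For some $q$ and $K$, there is a $(q,K)$-contraction method for all solvable problems (1) with $A$ monotone and Lipschitz.*

*(iv) For some $q$ and $K$, there is a $(q,K)$-contraction method for $\mathcal G$.*

*Moreover, if $\ell^s$ is finitely representable in $X$, where $1\le s<\infty$, then the exponent in (ii), (iii) or (iv) satisfies $q\ge s$.*

*Proof* Problem (1) does not depend on the choice of an equivalent norm, and (7) depends on it only through $K$. So (i) implies (ii), by Lemma 2.1 and Theorem 3.2. The classes in (ii), (iii) and (iv) decrease, so (ii) implies (iii) and (iii) implies (iv).

Suppose that $X$ is not superreflexive. Then it is infinite-dimensional. Apply Lemma 2.2 with $m=2^k$. Let the signs select the upper ($+$) or lower ($-$) half in a repeated bisection of $\{1,\dots,2^k\}$. To an interval whose upper half begins at $i$, assign $(f_i,\frac14)$. To a singleton $\{j\}$, assign $v_j$. This is a $\frac14$-tree of depth $k$. As $k$ is arbitrary, Lemma 3.7 rules out (iv).

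Finally, let $\ell^s$ be finitely representable in $X$. For every $k$ there are $e_1,\dots,e_k\in X$ with

$$\tfrac12\|a\|_s\le\Big\|\sum_ia_ie_i\Big\|\le\|a\|_s\quad\forall a\in\mathbb R^k.$$

The functionals $\sum_ja_je_j\mapsto a_i/2$ extend to $f_i\in B_{X^*}$. Assign $(f_i,0)$ to all strings of length $i-1$, and $k^{-1/s}\sum_i\omega_ie_i$ to $(\omega_1,\dots,\omega_k)$. This is a tree with $\theta=k^{-1/s}/2$. Lemma 3.7 gives $k^{1-q/s}\le(8K)^q$ for all $k$, so $q\ge s$. □

## 4 Illustrations

The first example applies the theorems to classical spaces. The other two show that the steps (4) and (5) do not have property (8).

**Example 1** Let $X=L^p[0,1]$ with $1<p<\infty$. Its norm has power type $\max\{p,2\}$ [9], and it contains isometric copies of $\ell^p$ and $\ell^2$. By Theorems 3.2 and 3.3, a $(q,K)$-contraction method for solvable monotone Lipschitz problems exists, with a suitable $K$, for every $q>\max\{p,2\}$. None exists for $q<\max\{p,2\}$.

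In $L^1[0,1]$ and $C[0,1]$ there is no such method for any $q$. The same holds in the $\ell^2$-sum of the spaces $\ell^1_k$, $k\ge1$, although this space is reflexive.

**Example 2** Let $X=C=\mathbb R$ and $Ax=x-1$. For the first scheme in (4), with $\alpha_n+\beta_n\le1$,

$$x_{n+1}-1=(1-\alpha_n-\beta_n)(x_n-1)+\beta_n(z_n-1)-\alpha_n.$$

Since $|z_n-1|\le|x_n-1|$, we get $|x_{n+1}-1|+|x_n-1|\ge\alpha_n$. Letting $x_0$ approach $1$ shows that (8) holds with no constant. Also, unless the algorithm stops, $\sum_n|x_n-1|=\infty$, so convergence is not linear. Algorithm 3.2 converges linearly on this problem, by Theorem 3.2(iii).

**Example 3** Let $X=\mathbb R^2$ with the $\ell^4$ norm. For small $s>0$ put $x=(1,0)$, $x^+=(1+s^2,s)$ and

$$H=\{v:\langle Jx^+-Jx,v-x^+\rangle\ge0\}.$$

The optimality condition for (5) gives $\Pi_Hx=x^+$. Since $Jv=\|v\|^{-2}(v_1^3,v_2^3)$,

$$Jx^+-Jx=\big(s^2+O(s^4),\ s^3+O(s^5)\big).$$

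Therefore

$$\operatorname{dist}(x,H)=\frac{\langle Jx^+-Jx,x^+-x\rangle}{\|Jx^+-Jx\|}=(2+o(1))s^2,$$

whereas $\|x^+-x\|\ge s$. For $p=P_Hx$, the ratio $\|\Pi_Hx-p\|/\|x-p\|$ tends to infinity as $s\to0$.

## 5 Conclusions

Up to a constant, the contraction property of projection and contraction methods needs no inner product and is compatible with strong convergence. In the form (7), it can be achieved for all continuous variational inequalities with a Minty solution precisely when the space is superreflexive.

Three questions remain open. First, we count only evaluations of $A$ and subproblems over $C$. Algorithm 3.1 stores every half-space and may need a very large number of exact projections per output, so we make no claim of practical efficiency. Second, the endpoint $q=\max\{p,2\}$ in $L^p$ is not decided. Third, the converse uses the whole of (7), and we do not know whether convergence together with (8) already forces superreflexivity.

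## References

1. Alber, Y.I.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, A.G. (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Dekker, New York (1996)
2. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
3. Bauschke, H.H., Tung, T.T.: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
4. Beauzamy, B.: Introduction to Banach Spaces and Their Geometry, 2nd edn. North-Holland, Amsterdam (1985)
5. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. In: Proceedings of SODA 2020, pp. 1496–1508 (2020)
6. Cai, G., Gibali, A., Iyiola, O.S., Shehu, Y.: A new double-projection method for solving variational inequalities in Banach spaces. J. Optim. Theory Appl. **178**, 219–239 (2018)
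7. Enflo, P.: Banach spaces which can be given an equivalent uniformly convex norm. Israel J. Math. **13**, 281–288 (1972)
8. Gibali, A., Thong, D.V., Tuan, P.A.: Two simple projection-type methods for solving variational inequalities. Anal. Math. Phys. **9** (2019). https://doi.org/10.1007/s13324-019-00330-w
9. Hanner, O.: On the uniform convexity of $L^p$ and $l^p$. Ark. Mat. **3**, 239–244 (1956)
10. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
11. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
12. Iiduka, H., Takahashi, W.: Weak convergence of a projection algorithm for variational inequalities in a Banach space. J. Math. Anal. Appl. **339**, 668–679 (2008)
13. Iusem, A.N., Nasri, M.: Korpelevich's method for variational inequality problems in Banach spaces. J. Glob. Optim. **50**, 59–76 (2011)
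14. James, R.C.: Inner products in normed linear spaces. Bull. Am. Math. Soc. **53**, 559–564 (1947)
15. James, R.C.: Some self-dual properties of normed linear spaces. In: Symposium on Infinite-Dimensional Topology. Ann. of Math. Studies, vol. 69, pp. 159–175. Princeton University Press, Princeton (1972)
16. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. **20**, 326–350 (1975)
19. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
20. Sun, D.F.: A class of iterative methods for solving nonlinear projection equations. J. Optim. Theory Appl. **91**, 123–140 (1996)
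21. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
22. Tseng, P.: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. **60**, 237–252 (1995)
23. Ye, M., He, Y.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141–150 (2015)
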